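# CONVEX SETS AND FUNCTIONS WITH INDEFINITE LIMITING SECOND-ORDER SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in Haydon's tree space, a nonseparable Asplund space, every bounded closed convex set with nonempty interior has a boundary point at which the limiting second-order subdifferential of its indicator function is not positive semidefinite. Every continuous coercive convex function on this space fails the corresponding condition at some point. In every infinite-dimensional Asplund space we also construct an unbounded closed convex set with a $C^{1,1}$-smooth boundary for which the condition fails at all boundary points. If the dual is separable, this set has the same limiting second-order subdifferentials as a set which is locally convex at none of its boundary points. For convex sets with $C^2$-smooth regular boundaries, the condition holds in every Banach space.

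2020 *Mathematics Subject Classification.* 49J52, 49J53, 46B03, 46B26.

*Key words and phrases.* Second-order subdifferential, indicator function, convex body, Asplund space, tree space.

## 1. Introduction

The limiting second-order subdifferential $\partial^2\varphi(\bar x,\bar v)$ of Mordukhovich [12, Def. 1.118] plays the role of a Hessian for an arbitrary extended-real-valued function $\varphi$. In finite dimensions it is positive semidefinite whenever $\varphi$ is proper, lower semicontinuous, and convex [15, Theorem 2.1]. Converse statements for several classes of functions can be found in [2, 3, 4].

Chieu, Yao, and Yen [5] applied this idea to the indicator function $\delta_C$ of a closed set $C$. Let us say that $C$ *passes the test* if $\partial^2\delta_C(x,v)$ is positive semidefinite for every boundary point $x$ and every normal $v$ at $x$. They proved that a set with a $C^2$-smooth regular boundary which passes the test is locally convex, and they gave a related sufficient condition for $C^1$-smooth boundaries in Asplund spaces. Their necessary conditions [5, Props. 3.2 and 3.4] concern $C^2$-smooth boundaries in Hilbert spaces. For arbitrary closed subsets of $\mathbb R^n$, other criteria for local convexity were recently obtained by Phat and Rockafellar [13].

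Necessity is delicate in infinite dimensions. In Hilbert spaces it holds for the *mixed* second-order subdifferential [4, Theorem 3.7], but [4, Remark 3.8] points out that the argument breaks down for the limiting one, where two weakly convergent sequences have to be paired. Weak limits are indeed known to produce very large normal cones in Lebesgue and Sobolev spaces [7, 11]. In particular, one can deduce from the work of Mehlitz and Wachsmuth [11] that the nonnegative cone of $L^2(0,1)$ fails the test. So the assertion in the introduction of [5] that all closed convex subsets of a Hilbert space pass it needs a restriction.

These examples concern particular sets in particular spaces. They leave open whether every Asplund space has at least *some* bounded convex body which passes the test, and how much smoothness of the boundary is needed in a general Asplund space. We answer the first question in the negative, and show that $C^2$ is enough while $C^{1,1}$ is not.

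Our main result, Theorem 3.10, states that in the tree space of Haydon [8] **no bounded closed convex set with nonempty interior passes the test**. Some nonconvex bounded sets with nonempty interior do pass it. Among such sets, therefore, passing the test in this space proves that the set is *not* locally convex. Haydon showed that his space has no equivalent Gâteaux smooth or strictly convex norm. Corners and flat pieces alone do not violate the test, as convex polytopes show. What we find in every bounded convex body is an infinite triangular array of normals and boundary segments at one point. The stabilization argument used on the way adapts Haydon's method [8, 9].

The paper is arranged as follows. Sect. 2 fixes the notation. In Sect. 3 we first prove necessity for $C^2$-smooth regular boundaries in all Banach spaces, which confirms and extends [5, Props. 3.2 and 3.4]. We then show that in every infinite-dimensional Asplund space it can fail at every point of a $C^{1,1}$-smooth boundary. When the dual is separable, the limiting second-order subdifferential cannot even distinguish a convex boundary from a concave one. This is a second-order counterpart of the Lipschitz functions with maximal subdifferentials studied in [1]. The rest of Sect. 3 treats nonsmooth boundaries and proves the main result. Sect. 4 gives the corresponding statements for functions.

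## 2. Preliminaries

All spaces are real, $X$ is a Banach space, and $X\subset X^{**}$. Products carry the sum norm. For a set $\Omega\subset X$, a point $x\in\Omega$, and $\varepsilon\ge0$, a functional $x^*\in X^*$ is an *$\varepsilon$-normal* to $\Omega$ at $x$ if
$$\langle x^*,x'-x\rangle\le\varepsilon\|x'-x\|+o(\|x'-x\|)\quad\text{as }x'\to x,\ x'\in\Omega.$$
The $0$-normals are the *Fréchet normals*. The limiting normal cone $N(\bar x;\Omega)$ consists of the weak\* limits of sequences of $\varepsilon_k$-normals at points $x_k\in\Omega$, where $x_k\to\bar x$ and $\varepsilon_k\to0$. It does not change under equivalent renorming.

We use the limiting subdifferential $\partial\varphi$ in three cases only. It is the subdifferential of convex analysis if $\varphi$ is convex, it equals $\{\nabla\varphi\}$ if $\varphi$ is $C^1$-smooth, and $\partial\delta_C(x)=N(x;C)$. For $\bar v\in\partial\varphi(\bar x)$ and $u\in X^{**}$, one sets
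$$\partial^2\varphi(\bar x,\bar v)(u)=\{z\in X^*:\ (z,-u)\in N((\bar x,\bar v);\operatorname{gph}\partial\varphi)\}.$$
We omit $\bar v$ when $\varphi$ is $C^1$-smooth. As in [5], this mapping is *positive semidefinite* if $\langle u,z\rangle\ge0$ for all $u\in X^{**}$ and $z\in\partial^2\varphi(\bar x,\bar v)(u)$. It is positive semidefinite *in the weak sense* if this holds for $u\in X$.

We need the following standard facts; see [6], [12, Sect. 2.2], and [14]. A continuous convex function on an Asplund space is Fréchet differentiable on a dense set, and at each point of this set its subdifferential is norm-to-norm upper semicontinuous. Closed subspaces of Asplund spaces are Asplund. If $X$ is Asplund, then bounded sequences in $X$ have weakly Cauchy subsequences, and bounded sequences in $X^*$ have weak\* convergent subsequences.

**Lemma 2.1.** *Let $X$ be an Asplund space and let $(a_k)\subset X^*$ be weak\* null with $\inf_k\|a_k\|>0$. After passing to a subsequence, there is a weakly null sequence $(w_k)\subset X$ with $\langle a_k,w_k\rangle=1$ for all $k$. Such sequences $(a_k)$ exist whenever $\dim X=\infty$.*

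*Proof.* Choose a bounded sequence $(y_k)$ with $\langle a_k,y_k\rangle=2$. Passing to subsequences, we may assume that $(y_k)$ is weakly Cauchy and $|\langle a_k,y_{k-1}\rangle|\le1$. Put $w_k=(y_k-y_{k-1})/\langle a_k,y_k-y_{k-1}\rangle$. For the last assertion, take the consecutive differences of a weak\* convergent subsequence of a bounded $1$-separated sequence in $X^*$. $\square$

## 3. Convex Sets

### 3.1. Boundaries of class $C^2$.

Let $\psi:X\to\mathbb R$ be $C^2$-smooth, let $C=\{x:\psi(x)\le0\}$, and suppose that the boundary is regular, that is, $\nabla\psi\ne0$ on $\partial C$. Fix $\bar x\in\partial C$. By [5, Theorem 3.1], which holds in any Banach space, $\partial^2\delta_C(\bar x,v)$ is positive semidefinite for all $v\in N(\bar x;C)$ if and only if
$$\langle u,\nabla^2\psi(\bar x)^*u\rangle\ge0\quad\text{whenever }u\in X^{**},\ \langle u,\nabla\psi(\bar x)\rangle=0.\tag{3.1}$$
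Recall that $C$ is *locally convex* around $\bar x$ if its intersection with some ball centered at $\bar x$ is convex.

**Proposition 3.1.** *Let $X$ be any Banach space and let $C$ be as above. If $C$ is locally convex around $\bar x\in\partial C$, then $\partial^2\delta_C(\bar x,v)$ is positive semidefinite for every $v\in N(\bar x;C)$.*

*Proof.* Put $A=\nabla^2\psi(\bar x)$ and $Y=\ker\nabla\psi(\bar x)$. If $\langle Ay,y\rangle<0$ for some $y\in Y$, then $\bar x\pm ty\in\operatorname{int}C$ for small $t>0$, and local convexity gives $\bar x\in\operatorname{int}C$. This is impossible. Hence $A$ defines a semi-inner product on $Y$, and $\langle Ay,y'\rangle=(Jy,Jy')_H$ on $Y\times Y$ for a bounded operator $J$ from $Y$ into a Hilbert space $H$.

Let $u$ be as in (3.1). By Goldstine's theorem, $u$ is the weak\* limit of a bounded net $(y_\alpha)\subset Y$. The net $(Jy_\alpha)$ then converges weakly to some $\eta\in H$, and
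$$\langle u,A^*u\rangle=\lim_\alpha\langle u,Ay_\alpha\rangle=\lim_\alpha\lim_\beta\,(Jy_\alpha,Jy_\beta)_H=\|\eta\|^2\ge0.\qquad\square$$

In particular, if the norm of $X$ is $C^2$-smooth away from the origin, then the closed unit ball passes the test.

### 3.2. Boundaries of class $C^{1,1}$.

We first construct a convex function whose second-order subdifferential is large everywhere. Given a Banach space $Y$ and $L>0$, let $\mathcal K(L)$ be the class of functions $g=G\circ P$, where $P$ is a bounded linear map of $Y$ onto some $\mathbb R^m$ and $G\in C^2(\mathbb R^m)$, such that
$$0\le\langle\nabla^2g(y)e,e\rangle\le L\|e\|^2\quad\forall y,e\in Y.$$
These functions are convex and have $L$-Lipschitz gradients. For $a\in Y^*$, we write $a\otimes a$ for the operator $e\mapsto\langle a,e\rangle a$.

**Lemma 3.2.** *Let $g\in\mathcal K(L)$, let $a\in Y^*$ satisfy $\|a\|^2\le L$, and let $\eta>0$. There exist $\tilde g\in\mathcal K(L+\eta)$, $r\in(0,\eta]$, and an operator $A:Y\to Y^*$ with $\|A-a\otimes a\|\le\eta$, such that:*

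(i) *$\|\nabla\tilde g(y)-\nabla g(y)\|\le\eta(1+\|y\|)$ for all $y\in Y$;*

(ii) *every point of $Y$ is within distance $\eta$ of the center of a closed ball of radius $r$ on which $\nabla^2\tilde g\equiv A$.*

*Proof.* Write $g=G\circ P$. Adding $a$ as a coordinate of $P$ if necessary, we may assume that $a=P^*b$ with $b\in\mathbb R^m$. Let $R$ be a linear right inverse of $P$. Since $G=g\circ R$, the Hessian of $G$ is bounded. Let $M$ bound both $\|\nabla^2G\|$ and $|b|^2$.

Fix $\sigma,\rho\in(0,1)$ and a smooth function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(\xi)=\beta(N^{-1}\log(|\xi|/\rho))$ and $\chi(0)=1$. Then $\chi$ equals $1$ near $0$ and vanishes for $|\xi|\ge\rho$. For $N$ large,
$$|\xi|\,|\nabla\chi(\xi)|\le\sigma,\qquad|\xi|^2\|\nabla^2\chi(\xi)\|\le\sigma.$$
For $p\in3\rho\mathbb Z^m$, set
$$D_p(\xi)=G(p)+\langle\nabla G(p),\xi-p\rangle+\tfrac12\langle b,\xi-p\rangle^2-G(\xi).$$
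We have $|D_p(\xi)|\le M|\xi-p|^2$ and $|\nabla D_p(\xi)|\le2M|\xi-p|$. Define
$$G_1(\xi)=G(\xi)+\sum_p\chi(\xi-p)D_p(\xi).$$
The summands have disjoint supports. By the product rule, $|\nabla G_1-\nabla G|\le3M\rho$, and $\nabla^2G_1(\xi)$ differs from a convex combination of $\nabla^2G(\xi)$ and $b\otimes b$ by a matrix of norm at most $5M\sigma$. Consequently,
$$\tilde g(y):=G_1(Py)+\tfrac52M\sigma|Py|^2$$
belongs to $\mathcal K(L+10M\sigma\|P\|^2)$ and satisfies
$$\|\nabla\tilde g(y)-\nabla g(y)\|\le3M\rho\|P\|+5M\sigma\|P\|^2\|y\|.$$

Put $A=a\otimes a+5M\sigma P^*P$. There is $r\in(0,\eta]$ such that $\nabla^2\tilde g\equiv A$ on $\overline B(y',r)$ whenever $Py'\in3\rho\mathbb Z^m$. Given $y$, choose a lattice point $p$ nearest to $Py$ and put $y'=y+R(p-Py)$. Then $Py'=p$ and $\|y'-y\|\le3\rho\sqrt m\,\|R\|$. It remains to take $\sigma$ and $\rho$ small enough. $\square$

**Proposition 3.3.** *Let $Y$ be an infinite-dimensional Asplund space and let $Z$ be a separable subspace of $Y^*$. There is a convex function $h:Y\to\mathbb R$ with Lipschitz gradient such that*
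$$Z\subset\partial^2h(y)(u)\quad\forall y\in Y,\ \forall u\in Y^{**}.\tag{3.2}$$

*Proof.* Step 1. By Lemma 2.1, there are a weak\* null sequence $(a_n)$ with $\|a_n\|\le1$ and a weakly null sequence $(w_n)$ with $\langle a_n,w_n\rangle=1$. Let $(b_n)$ be a sequence in the unit ball of $Z$ which has every point of that ball as a norm cluster point. Put $c_n=a_n+b_n$, so that $\|c_n\|^2\le4$.

Start with $g_0=0\in\mathcal K(4)$ and $r_0=1$. Apply Lemma 3.2 successively to $g_{n-1}$, $c_n$, and $\eta_n=2^{-n}r_{n-1}$, and denote the results by $g_n$, $r_n$, $A_n$. We normalize $g_n(0)=0$. All the $g_n$ lie in $\mathcal K(5)$, and their gradients converge uniformly on bounded sets. Hence $h=\lim g_n$ is convex and has a $5$-Lipschitz gradient. Since $(r_n)$ decreases,
$$\|\nabla h(y)-\nabla g_n(y)\|\le2^{-n}r_n(1+\|y\|).\tag{3.3}$$

Step 2. Fix $\bar y\in Y$, $u\in Y^{**}$, and $z=sb$, where $s\in\mathbb R$, $b\in Z$, $\|b\|\le1$. We work along a subsequence for which $b_n\to b$. Then $\langle c_n,w_n\rangle\to1$. For large $n$, define
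$$u_n=u+\frac{s-\langle u,c_n\rangle}{\langle c_n,w_n\rangle}\,w_n,\qquad z_n=A_n^*u_n.$$
The coefficients of $w_n$ are bounded, so $(u_n)$ is bounded and converges weak\* to $u$. As $\langle u_n,c_n\rangle=s$, we have $\|z_n-sc_n\|\le\eta_n\|u_n\|$. Hence $z_n\to z$ weak\*.

Choose $y_n$ with $\|y_n-\bar y\|\le\eta_n$ such that $\nabla^2g_n\equiv A_n$ on $\overline B(y_n,r_n)$. On this ball, $\langle u_n,\nabla g_n(y)\rangle-\langle z_n,y\rangle$ is constant. By (3.3), the oscillation on the ball of
$$\theta_n(y):=\langle u_n,\nabla h(y)\rangle-\langle z_n,y\rangle$$
is at most $K2^{-n}r_n$, with $K$ independent of $n$. Ekeland's variational principle gives $y_n'\in\overline B(y_n,r_n/2)$ such that
$$\theta_n(y)\ge\theta_n(y_n')-2K2^{-n}\|y-y_n'\|\quad\forall y\in\overline B(y_n,r_n).$$
Thus $(z_n,-u_n)$ is a $2K2^{-n}$-normal to $\operatorname{gph}\nabla h$ at $(y_n',\nabla h(y_n'))$. Since $y_n'\to\bar y$, we obtain $z\in\partial^2h(\bar y)(u)$. $\square$

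To pass from functions to sets, let $\varphi:Y\to\mathbb R$ have an $L$-Lipschitz gradient, and put
$$E=\operatorname{epi}\varphi,\qquad x(y)=(y,\varphi(y)),\qquad n(y)=(\nabla\varphi(y),-1).$$
The graph of $N(\cdot\,;E)$ is
$$\Gamma=(E\times\{0\})\cup\{(x(y),\lambda n(y)):\ y\in Y,\ \lambda\ge0\}.$$

**Lemma 3.4.** *Let $\bar y\in Y$, $\bar x=x(\bar y)$, $\bar n=n(\bar y)$, and $u=(w,\alpha)\in Y^{**}\times\mathbb R$.*

(i) *Let $\lambda>0$. If $\langle u,\bar n\rangle\ne0$, then $\partial^2\delta_E(\bar x,\lambda\bar n)(u)$ is empty. If $\langle u,\bar n\rangle=0$, then it contains $\lambda(\zeta,0)+\mu\bar n$ for all $\zeta\in\partial^2\varphi(\bar y)(w)$ and $\mu\in\mathbb R$.*

(ii) *The set $\partial^2\delta_E(\bar x,0)(u)$ equals $\mathbb R_+\bar n$, $\mathbb R\bar n$, or $\{0\}$, according as $\langle u,\bar n\rangle$ is positive, zero, or negative.*

*Proof.* Suppose that $(z_k,-u_k)$ is an $\varepsilon_k$-normal to $\Gamma$ at $(x(y_k),\lambda_kn(y_k))$. Varying $\lambda_k$ in both directions shows that
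$$\lambda_k>0\ \Longrightarrow\ |\langle u_k,n(y_k)\rangle|\le\varepsilon_k\|n(y_k)\|.\tag{3.4}$$
Since $n(\cdot)$ is norm continuous, this gives the first assertion of (i).

For the second, let $(\zeta_k,-w_k)$ be $\varepsilon_k$-normals to $\operatorname{gph}\nabla\varphi$ at $(y_k,\nabla\varphi(y_k))$ which converge weak\* to $(\zeta,-w)$, where $y_k\to\bar y$ and $\varepsilon_k\to0$. Set
$$u_k=(w_k,\langle w_k,\nabla\varphi(y_k)\rangle),\qquad z_k=\lambda(\zeta_k,0)+\mu n(y_k).$$
As $(y,\lambda')\to(y_k,\lambda)$,
$$\begin{aligned}&\langle z_k,x(y)-x(y_k)\rangle-\langle u_k,\lambda'n(y)-\lambda n(y_k)\rangle\\&\qquad=\lambda\big(\langle\zeta_k,y-y_k\rangle-\langle w_k,\nabla\varphi(y)-\nabla\varphi(y_k)\rangle\big)+o(\|y-y_k\|).\end{aligned}$$
So $(z_k,-u_k)$ is a $\lambda(1+L)\varepsilon_k$-normal to $\Gamma$ at $(x(y_k),\lambda n(y_k))$. Passing to the limit proves (i).

For (ii), let $(z,-u)$ be the weak\* limit of $\varepsilon_k$-normals $(z_k,-u_k)$ at $(x_k,v_k)\to(\bar x,0)$, with $\varepsilon_k\to0$. If $x_k\in\operatorname{int}E$ infinitely often, then $z=0$. Otherwise we may write $(x_k,v_k)=(x(y_k),\lambda_kn(y_k))$ with $\lambda_k\to0$. For $e\in Y$, the curve $t\mapsto(x(y_k+te),\lambda_kn(y_k+te))$ lies in $\Gamma$, which yields
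$$|\langle z_k,(e,\langle\nabla\varphi(y_k),e\rangle)\rangle|=O(\varepsilon_k+\lambda_k).$$
Hence $z$ vanishes on $\ker\bar n$, and $z=\mu\bar n$. If $\lambda_k>0$ infinitely often, then $\langle u,\bar n\rangle=0$ by (3.4). If not, the rays $(x_k+t(0,1),0)$ and $(x_k,tn(y_k))$, $t\ge0$, give $\mu\ge0$ and $\langle u,\bar n\rangle\ge0$. This proves one inclusion.

Conversely, $(0,-u)$ is a Fréchet normal at $(x,0)$ for every $x\in\operatorname{int}E$. If $\langle u,\bar n\rangle>0$ and $\mu\ge0$, then $(\mu\bar n,-u)$ is a Fréchet normal at $(\bar x,0)$, because $\langle u,v\rangle\ge0$ at all nearby points $(x,v)\in\Gamma$. If $\langle u,\bar n\rangle=0$ and $\mu\in\mathbb R$, then $(\mu\bar n,-u)$ is a $\lambda L\|u\|$-normal at $(\bar x,\lambda\bar n)$ for every $\lambda>0$, and we let $\lambda\downarrow0$. $\square$

**Theorem 3.5.** *Every infinite-dimensional Asplund space $X$ contains a closed convex set $C$, the epigraph of a function with Lipschitz gradient, with the following properties.*

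(i) *For all $x\in\partial C$ and all nonzero $v\in N(x;C)$, the mapping $\partial^2\delta_C(x,v)$ is not positive semidefinite, even in the weak sense.*

(ii) *If $X^*$ is separable, then for all such $x$ and $v$,*
$$\partial^2\delta_C(x,v)(u)=\begin{cases}X^*&\text{if }\langle u,v\rangle=0,\\ \emptyset&\text{otherwise.}\end{cases}\tag{3.5}$$
*Moreover, the closed set $D=X\setminus(-\operatorname{int}C)$ is then locally convex around none of its boundary points, although $\partial D=-\partial C$ and*
$$N(-x;D)=N(x;C),\qquad\partial^2\delta_D(-x,v)=\partial^2\delta_C(x,v)$$
*for all $x\in\partial C$ and all $v\in N(x;C)$.*

*Proof.* Identify $X$ with $Y\times\mathbb R$, where $Y$ is a closed hyperplane. Apply Proposition 3.3 with $Z\ne\{0\}$, taking $Z=Y^*$ if $X^*$ is separable, and let $C=\operatorname{epi}h$.

Choose $\zeta\in Z$ and $w\in Y$ with $\langle\zeta,w\rangle<0$. Let $x=(y,h(y))$ and $v=\lambda(\nabla h(y),-1)$ with $\lambda>0$. By Lemma 3.4(i), $z=\lambda(\zeta,0)$ belongs to $\partial^2\delta_C(x,v)(u)$ for $u=(w,\langle\nabla h(y),w\rangle)\in X$. Since $\langle z,u\rangle<0$, assertion (i) follows. If $Z=Y^*$, the same lemma gives (3.5).

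The set $D$ is the epigraph of the concave function $\check h(y)=-h(-y)$. We have $\nabla\check h(-y)=\nabla h(y)$ and
$$\partial^2\check h(-y)(w)=-\partial^2h(y)(w)=Y^*\quad\forall w\in Y^{**}.$$
So both parts of Lemma 3.4 give the same formulas for $D$ at $-x$ as for $C$ at $x$. Finally, if $D$ were locally convex around a boundary point, then $\check h$, and hence $h$, would be affine on some ball. This contradicts (3.2). $\square$

Thus, when $X^*$ is separable, replacing positive semidefiniteness by another condition does not help. Any condition on the data $N(x;\Omega)$, $v$, $\partial^2\delta_\Omega(x,v)$ which holds along the boundary of every convex $C^{1,1}$ epigraph $\Omega$ also holds along the boundary of $D$.

### 3.3. Nonsmooth boundaries.

We now give two obstructions to positive semidefiniteness. The first occurs at the zero normal. If $C$ is closed and convex with $0\in\operatorname{int}C$, its gauge $f(x)=\inf\{t>0:x\in tC\}$ is sublinear and Lipschitz. For $x\in\partial C$ one has $N(x;C)=\mathbb R_+\partial f(x)$, and $\langle v,x\rangle=1$ for all $v\in\partial f(x)$.

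**Proposition 3.6.** *Let $X$ be an Asplund space, let $C$ and $f$ be as above, and let $\bar x\in\partial C$. If $\partial f(\bar x)$ is not norm compact, then $\partial^2\delta_C(\bar x,0)$ is not positive semidefinite, even in the weak sense.*

*Proof.* Let $F$ be the dense set of points of Fréchet differentiability of $f$. We claim that there are $x_k\in F$ with $x_k\to\bar x$ such that $(\nabla f(x_k))$ has no norm convergent subsequence.

Suppose not. By a diagonal argument, the set $K$ of all norm limits of sequences $\nabla f(x_k)$, with $F\ni x_k\to\bar x$, is norm compact. Given $e\in X$ and $v\in\partial f(\bar x)$, choose $x_k\in F$ with $\|x_k-\bar x-e/k\|\le k^{-2}$. The inequality $\langle\nabla f(x_k)-v,x_k-\bar x\rangle\ge0$ gives $\langle v,e\rangle\le\max_{v'\in K}\langle v',e\rangle$. The closed convex hull of $K$ is norm compact, hence weak\* closed, so it contains $\partial f(\bar x)$. This contradicts the hypothesis and proves the claim.

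By homogeneity, we may assume that $x_k\in\partial C$. Along a subsequence, $n_k:=\nabla f(x_k)$ converges weak\* to some $n\in\partial f(\bar x)$, and Lemma 2.1 gives a weakly null sequence $(w_k)$ with $\langle n_k-n,w_k\rangle=1$. Put $u_k=2w_k-\bar x$. Then $\langle n_k,u_k\rangle\to1$.

Fix a large $k$. By the norm-to-norm upper semicontinuity of $\partial f$ at $x_k$, we have $\langle v,u_k\rangle\ge0$ whenever $x\in C$ is close to $x_k$ and $v\in N(x;C)$. Also, $\langle n_k,x-x_k\rangle\le0$ on $C$. Hence $(n_k,-u_k)$ is a Fréchet normal to $\operatorname{gph}\partial\delta_C$ at $(x_k,0)$. In the limit, $n\in\partial^2\delta_C(\bar x,0)(-\bar x)$, while $\langle n,-\bar x\rangle=-1$. $\square$

The second obstruction can occur at nonzero normals. It comes from rectangles contained in the graph of the subdifferential.

**Lemma 3.7.** *Let $f$ be a proper convex function on a Banach space $X$. Suppose that*
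$$\bar v,\ \bar v+w_k\in\partial f(\bar x)\cap\partial f(\bar x-e_k)\quad\text{for all }k,$$
*where $w_k\to w$ weak\* in $X^*$ and $e_k\to u$ weak\* in $X^{**}$. Then $\mathbb Rw\subset\partial^2f(\bar x,\bar v)(u)$.*

*Proof.* Both $\langle\bar v,e_k\rangle$ and $\langle\bar v+w_k,e_k\rangle$ equal $f(\bar x)-f(\bar x-e_k)$, so $\langle w_k,e_k\rangle=0$. Since $\partial f$ and $(\partial f)^{-1}$ have convex values, $\operatorname{gph}\partial f$ contains the rectangle $[\bar x-e_k,\bar x]\times[\bar v,\bar v+w_k]$.

For $k\ge2$, put $q_k=(\bar x-e_k/k,\ \bar v+w_k/k)$, and suppose that $q_k+(\xi,\eta)\in\operatorname{gph}\partial f$. Monotonicity with respect to the four points $q_k+(\pm e_k/k,\pm w_k/k)$ of the rectangle gives
$$|\langle w_k,\xi\rangle|+|\langle\eta,e_k\rangle|\le k\langle\eta,\xi\rangle\le k\|\eta\|\,\|\xi\|.$$
So, for each $\alpha\in\mathbb R$, the pair $(\alpha w_k,-e_k)$ is a Fréchet normal to $\operatorname{gph}\partial f$ at $q_k$. The sequences $(e_k)$ and $(w_k)$ are bounded, hence $q_k\to(\bar x,\bar v)$, and the assertion follows. $\square$

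### 3.4. A space in which every bounded convex body fails the test.

Let $T$ be the set of all functions from countable ordinals into $\omega_1$, ordered by extension. Write $[0,t]=\{r:r\le t\}$ and $(t,s]=\{r:t<r\le s\}$. Give $T$ the topology in which each $[0,t]$ is open and carries its order topology. Then $T$ is locally compact, Hausdorff, and scattered, and each $[0,t]$ is countable and compact.

Throughout this subsection, $X=C_0(T)$ with the supremum norm. This is Haydon's space. It is Asplund, with $X^*=\ell^1(T)$ and $X^{**}=\ell^\infty(T)$; see [6, 8, 9]. We use two properties of the tree.

(T1) Every nondecreasing sequence in $T$ has a supremum.

(T2) Given $t\in T$ and $v\in\ell^1(T)$, there is an immediate successor $t'$ of $t$ such that $v$ vanishes on $\{r:r\ge t'\}$.

The second holds because $v$ has countable support, while $t$ has uncountably many immediate successors.

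Let $X_t$ be the separable subspace of functions vanishing outside $[0,t]$. For $s\ge t$, define the isometric embedding
$$E_{t,s}:X_t\to X_s,\qquad E_{t,s}x=x+x(t)\mathbf 1_{(t,s]}.$$
Clearly $E_{s,r}E_{t,s}=E_{t,r}$. Given a continuous convex function $f:X\to\mathbb R$, call $t\in T$ *stable* if
$$f(E_{t,r}x)=f(x)\quad\forall x\in X_t,\ \forall r\ge t.$$

**Lemma 3.8.** *Every element of $T$ lies below a stable element. The supremum of a nondecreasing sequence of stable elements is stable.*

*Proof.* Say that $s\ge t$ *settles* $t$ if, for every $x\in X_t$, the function $r\mapsto f(E_{t,r}x)$ is constant on $\{r:r\ge s\}$.

Step 1. We show that every $t$ is settled by some $s$. Fix $x\in X_t$ and any $t_1\ge t$, and put $\Phi(r)=\arctan f(E_{t,r}x)$. Given $t_n$, choose $s_n\ge t_n$ with
$$\Phi(s_n)\ge\sup_{r\ge t_n}\Phi(r)-1/n.$$
Take $v_n\in\partial f(E_{t,s_n}x)$, and let $t_{n+1}$ be a successor of $s_n$ given by (T2) for $v_n$.

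Let $r,r'\ge\sup_nt_n$. Since $v_n$ vanishes on $(s_n,r]$, the subgradient inequality gives
$$\Phi(r)\ge\Phi(s_n)\ge\Phi(r')-1/n\quad\text{for all }n.$$
Hence $\Phi$ is constant above $\sup_nt_n$. Repeat this for the members of a countable dense subset of $X_t$, starting each time from the element last obtained. By (T1) and the continuity of $f$, the supremum of the resulting sequence settles $t$.

Step 2. Suppose that $t_{n+1}$ settles $t_n$ for every $n$. We show that $t=\sup_nt_n$ is stable. For $x\in X_t$, put $x_n=E_{t_n,t}(x\mathbf 1_{[0,t_n]})$. Since $x$ is continuous at $t$, we have $\|x_n-x\|\to0$. Since $t\ge t_{n+1}$, we have $f(E_{t,r}x_n)=f(x_n)$ for all $r\ge t$. Letting $n\to\infty$ proves stability.

The two steps give the first assertion. The second follows from Step 2, because a stable element is settled by every element above it. $\square$

The next proposition supplies the triangular array mentioned in the introduction. We call $f$ *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

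**Proposition 3.9.** *Let $f:C_0(T)\to\mathbb R$ be continuous, convex, and coercive. There exist $\bar x\ne0$, $c>0$, and sequences $(e_k)_{k\ge0}\subset X$, $(v_k)_{k\ge0}\subset X^*$ such that:*

(i) *$f(\bar x-e_k)=f(\bar x)$ and $v_0,v_k\in\partial f(\bar x)\cap\partial f(\bar x-e_k)$ for all $k$;*

(ii) *$\langle v_k,e_j\rangle\ge c$ for $j<k$, and $\langle v_k,e_j\rangle=0$ for $j\ge k$;*

(iii) *$(e_k)$ converges weak\* to some $u\in X^{**}$, and a subsequence of $(v_k-v_0)$ converges weak\* to some $w\in X^*$ with $\langle u,w\rangle\ge c$.*

*Proof.* By convexity and coercivity, there are $c>0$ and $b\in\mathbb R$ such that $f(x)\ge2c\|x\|-b$ on $X$.

Step 1. Let $\mathcal P$ be the set of pairs $(t,x)$, where $t$ is stable, $x\in X_t$ is nondecreasing on $[0,t]$, and $x(t)\ge1$. It is nonempty by Lemma 3.8. Write $(s,y)\succeq(t,x)$ if $s\ge t$ and $y=x$ on $[0,t]$. Put
$$W(t,x)=f(x)-c\,x(t),\quad\text{so that}\quad W(t,x)\ge c\,x(t)-b.$$
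We claim that there is $p\in\mathcal P$ with
$$W(p')\ge W(p)\quad\forall p'\succeq p.\tag{3.6}$$

Choose $p_n=(t_n,y_n)\in\mathcal P$ inductively so that
$$p_{n+1}\succeq p_n,\qquad W(p_{n+1})\le\inf_{p'\succeq p_n}W(p')+2^{-n}.$$
The values $W(p_n)$ are bounded above. Hence the nondecreasing sequence $\lambda_n=y_n(t_n)$ has a finite limit $\lambda\ge1$. The element $t=\sup_nt_n$ is stable, and the monotonicity of the functions $y_n$ gives
$$\|E_{t_n,t}y_n-E_{t_m,t}y_m\|=|\lambda_n-\lambda_m|.$$
So $E_{t_n,t}y_n$ converges in norm to some $x\in X_t$ with $x(t)=\lambda$. The pair $p=(t,x)$ belongs to $\mathcal P$, and $p\succeq p_n$ for all $n$. Stability of $t_n$ gives $f(E_{t_n,t}y_n)=f(y_n)$, so $W(p_n)\to W(p)$. For $p'\succeq p$ we have $W(p')\ge W(p_{n+1})-2^{-n}$ for all $n$, and (3.6) follows.

Step 2. We construct stable elements $t=s_0<s_1<\cdots$ and subgradients $v_k\in\partial f(x_k)$, where $x_k=E_{t,s_k}x$. Note that $f(x_k)=f(x)$, because $t$ is stable.

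Suppose that $s_0,\dots,s_k$ have been chosen. For $\theta=(\theta_j)_{j<k}\in\mathbb R^k_+$, put
$$y_\theta=x_k+\sum_{j<k}\theta_j\mathbf 1_{(s_j,s_k]}.$$
Then $(s_k,y_\theta)\succeq p$. By (3.6), the convex function $\theta\mapsto f(y_\theta)-c\sum_j\theta_j$ attains its minimum over $\mathbb R^k_+$ at $0$. The optimality condition and the chain rule of convex analysis give $v_k\in\partial f(x_k)$ with
$$\langle v_k,\mathbf 1_{(s_j,s_k]}\rangle\ge c\quad\forall j<k.\tag{3.7}$$
For $k=0$, any subgradient will do. Now take a successor of $s_k$ given by (T2) for $v_k$, and let $s_{k+1}$ be a stable element above it.

Step 3. Put
$$s=\sup_ks_k,\qquad\bar x=E_{t,s}x,\qquad e_k=\bar x-x_k=\lambda\mathbf 1_{(s_k,s]}.$$
Then $\bar x(s)=\lambda\ne0$ and $f(\bar x)=f(x_k)$ for all $k$. By construction, $v_k$ vanishes on $(s_k,s]$. Together with (3.7) and $\lambda\ge1$, this proves (ii).

The function $f-v_k$ attains its minimum at $x_k$. It takes the same value at $\bar x$ and at every $x_j$ with $j\ge k$, so $v_k$ is a subgradient at these points too. This proves (i).

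The sequence $(e_k)$ is bounded and converges pointwise, hence weak\* in $\ell^\infty(T)$, to $u=\lambda\mathbf 1_{\{s\}}$. The sequence $(v_k)$ lies in the bounded set $\partial f(\bar x)$, so a subsequence of $(v_k-v_0)$ has a weak\* limit $w$. By (ii), $\langle w,e_j\rangle\ge c$ for every $j$. Letting $j\to\infty$ gives (iii). $\square$

We can now prove the main result.

**Theorem 3.10.** *Let $C$ be a bounded closed convex subset of the Asplund space $X=C_0(T)$ with nonempty interior. There is a point $\hat x\in\partial C$ with the following properties.*

(i) *For some nonzero $\bar v\in N(\hat x;C)$, some $u\in X^{**}$, and some $w\in X^*$,*
$$\mathbb Rw\subset\partial^2\delta_C(\hat x,\bar v)(u),\qquad\langle u,w\rangle>0.$$
*In particular, $\partial^2\delta_C(\hat x,\bar v)$ is not positive semidefinite.*

(ii) *The mapping $\partial^2\delta_C(\hat x,0)$ is not positive semidefinite, even in the weak sense.*

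*Proof.* After a translation, $0\in\operatorname{int}C$. The gauge $f$ of $C$ is continuous, convex, and coercive, so Proposition 3.9 applies. Put $m=f(\bar x)>0$ and $\hat x=\bar x/m$. By homogeneity, $\hat x$ and $\hat x-e_k/m$ belong to $\partial C$, and $v_0,v_k$ are subgradients of $f$ at both points. Hence they are normals to $C$ at both points. Also $v_0\ne0$, since $\langle v_0,\hat x\rangle=1$. Apply Lemma 3.7 to $\delta_C$ along the subsequence in Proposition 3.9(iii). This gives (i) with $\bar v=v_0$ and with $u/m$ in place of $u$.

For $j<k$ we have $\langle v_k-v_j,e_j\rangle\ge c$, and $(e_j)$ is bounded. Therefore $\partial f(\hat x)$ is not norm compact, and (ii) follows from Proposition 3.6. $\square$

**Corollary 3.11.** *A bounded closed subset of $C_0(T)$ with nonempty interior which passes the test is not locally convex.*

*Proof.* Suppose that such a set $\Omega$ is locally convex, and let $C$ be the connected component of one of its interior points. Then $C$ is closed, relatively open in $\Omega$, and locally convex. A closed, connected, locally convex subset of a normed space is convex [10]. Since $\Omega$ coincides with $C$ near each point of $C$, Theorem 3.10 gives a contradiction. $\square$

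Sets satisfying the hypotheses of the corollary do exist.

**Example 3.12.** Let $S_k$ be a maximal $1/k$-separated subset of the sphere $\{x:\|x\|=1+1/k\}$, and let $\Omega=\overline B(0,1)\cup\bigcup_{k\ge1}S_k$. This set is bounded and closed. Each of its boundary points is isolated or is a limit of isolated points, so $N(x;\Omega)=X^*$ on $\partial\Omega$. An $\varepsilon$-normal $(z,-u)$ to $\operatorname{gph}\partial\delta_\Omega$ at $(x,v)$ therefore satisfies $\|u\|\le\varepsilon$ if $x\in\partial\Omega$, and $\|z\|\le\varepsilon$ if $x\in\operatorname{int}\Omega$. Every limiting normal has $u=0$ or $z=0$, so $\Omega$ passes the test.

## 4. Convex Functions

The necessary condition for functions in [5, Theorem 4.2] assumes a Hilbert space and $C^2$-smooth data. On a general Asplund space, the next theorem shows that no smoothness assumption can secure necessity for coercive functions without, in some spaces, excluding all of them.

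**Theorem 4.1.** *For every continuous, convex, coercive function $f:C_0(T)\to\mathbb R$, there is $(\bar x,\bar v)\in\operatorname{gph}\partial f$ such that $\partial^2f(\bar x,\bar v)$ is not positive semidefinite.*

*Proof.* Proposition 3.9 and Lemma 3.7 give $-w\in\partial^2f(\bar x,v_0)(u)$ with $\langle u,-w\rangle<0$. $\square$

In infinite-dimensional spaces with separable dual, a perturbation whose gradient has an arbitrarily small Lipschitz constant can erase all the information carried by the Hessian.

**Theorem 4.2.** *Let $X$ be an infinite-dimensional Banach space with separable dual. There is a convex function $h:X\to\mathbb R$ with Lipschitz gradient such that, for every $C^2$-smooth function $\varphi:X\to\mathbb R$ and every $\tau\ne0$,*
$$\partial^2(\varphi+\tau h)(x)(u)=X^*\quad\forall x\in X,\ \forall u\in X^{**}.$$

*Proof.* The space $X$ is Asplund, so we may take $h$ from Proposition 3.3 with $Z=X^*$. Rescaling the graph of $\nabla h$ gives $\partial^2(\tau h)(x)(u)=\partial^2h(x)(\tau u)=X^*$. By the sum rule [12, Prop. 1.121],
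$$\partial^2(\varphi+\tau h)(x)(u)=\nabla^2\varphi(x)^*u+\partial^2(\tau h)(x)(u)=X^*.\qquad\square$$

The proofs of Theorems 3.10 and 4.1 rely on the uncountable branching and height of $T$. We do not know whether their conclusions can hold in a separable Asplund space or in a reflexive space.
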